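# A Short Proof of Convergence for Variance-Reduced Langevin Dynamics on Non-Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the 2-Wasserstein guarantees of Zou, Xu and Gu (2019) for SVRG-LD and SAGA-LD with a smooth, dissipative potential. The proof applies one change-of-drift inequality twice. The first application, to the iterate plus a discounted sum of past gradient errors, bounds the discretization error of both algorithms without any analysis of variance reduction. The second, to a translated diffusion path, leads to exponential ergodicity without a Poincaré or logarithmic Sobolev inequality. The resulting bound has explicit constants and does not depend on the batch size or the epoch length. It implies the original bounds and gives gradient complexity $n+\widetilde O(\epsilon^{-4})\cdot\exp(O(d+\gamma))$.

## 1 INTRODUCTION

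Many samplers for a density $\pi\propto e^{-\gamma F}$ on $\mathbb R^d$ are discretizations of the Langevin diffusion

$$\mathrm dX(t)=-\nabla F(X(t))\,\mathrm dt+\sqrt{2/\gamma}\,\mathrm d\boldsymbol B(t),\tag{1.1}$$

where $\gamma>0$ and $\boldsymbol B$ is a standard Brownian motion. If $F=\frac1n\sum_{i=1}^nf_i$, an exact gradient costs $n$ evaluations. SVRG-LD and SAGA-LD (Dubey et al., 2016) instead combine a minibatch with gradients taken at earlier iterates.

Zou, Xu and Gu (2019), cited below as ZXG, proved that both algorithms converge in 2-Wasserstein distance when $F$ is dissipative but possibly nonconvex. Their proof has two long parts. One estimates, for each algorithm separately, how far the iterate has moved since the stored gradients were computed. The other proves ergodicity of (1.1) by passing through Poincaré, logarithmic Sobolev and transportation inequalities.

Both parts can be avoided. The gradient errors are martingale differences, so over a unit of time they displace the iterate by only $O(\sqrt\eta)$, where $\eta$ is the step size. Once this displacement is removed, the drift is within $O(\sqrt\eta)$ of the true drift, even if the gradient variance is of order one. Girsanov's theorem then bounds the discretization error. The same estimate shows that the transition laws of (1.1) overlap, which together with dissipativity gives a contraction.

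**Our Contributions**

- We prove the two main theorems of ZXG (their Theorems 4.3 and 4.6) by a single argument, with their constants $D_1,D_2,D_3$ unchanged.
- We show that every term involving the batch size, epoch length or sample size can be deleted from those bounds.
- We use only textbook background: Itô's formula, Girsanov's theorem under Novikov's condition, well-posedness of (1.1) and invariance of $\pi$, data processing and lower semicontinuity of the KL divergence, and the variance of a sample mean.

**Notation** We write $|x|$ for the Euclidean norm and $P(X)$ for the law of $X$. The quantity $\mathcal W_2^2(\mu,\nu)$ is the infimum of $\mathbb E|X-Y|^2$ over all $X\sim\mu$, $Y\sim\nu$. We write $\mu(f)=\int f\,\mathrm d\mu$, and $|\mu-\nu|$ is the total variation measure, whose mass is at most 2. The semigroup of (1.1) is $Q_t$, so $\delta_xQ_t$ is the law of $X(t)$ given $X(0)=x$. Constants in $O(\cdot)$ may depend on the parameters $a,b,M$ of Section 4, and $\widetilde O(\cdot)$ also hides logarithms.

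## 2 RELATED WORK

**Non-log-concave sampling.** Raginsky et al. (2017) split the sampling error into a discretization error, bounded through Girsanov's theorem, and the distance of the diffusion from equilibrium. ZXG use this split, and so do we.

The closest later analysis is that of Kinoshita and Suzuki (2022). They assume a logarithmic Sobolev inequality (LSI) and prove a KL bound for SVRG-LD that is uniform in time and has a better dependence on $\epsilon$ than ours. It requires a batch size at least the epoch length and a step size small in terms of the LSI constant, and it does not treat SAGA-LD. To reach a Wasserstein bound under dissipativity, one still needs the functional inequalities used by ZXG.

For stochastic gradient Langevin dynamics (SGLD), Chau et al. (2021) and Zhang et al. (2023) showed that the error vanishes with $\eta$ without variance reduction. The latter paper gives a time-uniform $\mathcal W_2$ error of order $\eta^{1/4}$, using fourth moments and the contraction theorem of Eberle et al. (2019). KL bounds for SGLD under a fourth-moment condition are the subject of arXiv:2612.48437. Our aim is a simpler proof, and we do not claim the best known rate.

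Table 1: Results imported, beyond standard stochastic calculus, to obtain a $\mathcal W_2$ bound under dissipativity.

| Analysis | Algorithms | Imported results | Variance-reduction estimate |
|---|---|---|---|
| ZXG | SVRG-LD, SAGA-LD | Lyapunov criteria for Poincaré and LSI; Otto–Villani; Bolley–Villani; Gyöngy | one per algorithm |
| Kinoshita and Suzuki (2022) | SVRG-LD, SARAH-LD | LSI under dissipativity; Otto–Villani | one per algorithm |
| Zhang et al. (2023) | SGLD | contraction theorem of Eberle et al. | not applicable |
| This paper | SVRG-LD, SAGA-LD | none | none |

**Sources of the techniques.** Applying Girsanov's theorem to a shifted process goes back to Arnaudon et al. (2006). Altschuler and Chewi (2024) showed, for Markov kernels, that shifts allow KL bounds to benefit from cancellation among local errors. Our discounted sum is a linear instance of that idea which needs no Markov property. It also resembles the virtual iterates of stochastic optimization (Mania et al., 2017).

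Our contraction step is the proof of Harris' theorem by Hairer and Mattingly (2011), in the pairwise form also used by Cañizo and Mischler (2021). The second-moment induction follows ZXG, and the independence observation it needs for SAGA-LD appears in Rásonyi (2026, Lemma 3.1). Lemma C.3 collects versions of inequalities of Bolley and Villani (2005) and Bretagnolle and Huber (1979). We prove all of these in the form we use.

## 3 REVIEW OF SVRG-LD AND SAGA-LD

Let $I_0,I_1,\dots$ be uniformly random $B$-element subsets of $\{1,\dots,n\}$ and let $\epsilon_0,\epsilon_1,\dots$ be standard Gaussian vectors, all independent. Both algorithms start at $X_0=0$ and iterate

$$X_{k+1}=X_k-\eta g_k+\sqrt{2\eta/\gamma}\,\epsilon_k,\tag{3.1}$$

$$g_k=\frac1B\sum_{i\in I_k}\big(\nabla f_i(X_k)-\nabla f_i(X_{u(k,i)})\big)+\frac1n\sum_{i=1}^n\nabla f_i(X_{u(k,i)}).$$

They differ only in the reference time $u(k,i)$.

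- **SVRG-LD** with epoch length $m$ uses $u(k,i)=m\lfloor k/m\rfloor$.
- **SAGA-LD** uses the largest $j<k$ with $i\in I_j$, or $0$ if there is none.

Let $\mathcal G_k=\sigma(I_j,\epsilon_j:j<k)$. In both cases the gradient error $\xi_k=g_k-\nabla F(X_k)$ satisfies $\mathbb E[\xi_k\mid\mathcal G_k]=0$. The variance formula for sampling without replacement gives

$$\mathbb E\big[|\xi_k|^2\mid\mathcal G_k\big]\le\frac\Xi n\sum_{i=1}^n\big|\nabla f_i(X_k)-\nabla f_i(X_{u(k,i)})\big|^2,\qquad\Xi=\frac{n-B}{B(n-1)}\le1,\tag{3.2}$$

with the convention $\Xi=0$ if $n=1$.

## 4 MAIN THEORY

We work throughout under the two assumptions of ZXG.

**Assumption 4.1 (Smoothness).** Each $\nabla f_i$ is $M$-Lipschitz.

**Assumption 4.2 (Dissipativity).** For some $a,b>0$, we have $\langle\nabla F(x),x\rangle\ge b|x|^2-a$ on $\mathbb R^d$.

Define

$$R^2=\frac{a+d/\gamma}{b},\qquad\Lambda=\gamma MR^2=\frac Mb(d+a\gamma),\qquad T_*=\frac{36e^{23\Lambda}}b,\qquad\eta_0=\frac b{2M^2(1+2\Xi)}.$$

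### 4.1 Convergence Guarantee for SVRG-LD and SAGA-LD

**Theorem 4.3.** Let $\gamma>0$ and $0<\eta\le\eta_0$. For either algorithm, any $B$ and $m$, and all $k\ge0$,

$$\mathcal W_2(P(X_k),\pi)\le19R\,(\Lambda M^2k\eta^2)^{1/4}+14Re^{12\Lambda}e^{-k\eta/T_*}.\tag{4.1}$$

The theorems of ZXG are stated in terms of $G=\max_i|\nabla f_i(0)|$ and

$$D_1=4\sqrt{3/2+(2b+d/\gamma)k\eta},\qquad D_3=M^2d,$$

$$D_2=3\gamma M^2\big(2M^2(1+1/b)(a+G^2+d/\gamma)+G^2\big).$$

**Corollary 4.4 (Theorems 4.3 and 4.6 of ZXG).** Put $D_4=14Re^{12\Lambda}$ and $D_5=\gamma^{-1}\max\{T_*,12R^2\sqrt\Lambda/b\}$. In the setting of Theorem 4.3,

$$\mathcal W_2(P(X_k),\pi)\le D_1\big[D_3k\eta^2\big]^{1/4}+D_4e^{-k\eta/(\gamma D_5)}.\tag{4.2}$$

In particular,

$$\mathcal W_2(P(X_k),\pi)\le D_1\big[D_2(p+1)k\eta^3+D_3(q+1)k\eta^2\big]^{1/4}+D_4e^{-k\eta/(\gamma D_5)},\tag{4.3}$$

where $(p,q)=(m^2/B,\,m/B)$ for SVRG-LD and $(p,q)=(48n^2/B^3,\,4n/B^2)$ for SAGA-LD. For $\gamma\ge1$, both $D_4$ and $D_5$ are at most $\exp(O(d+\gamma))$.

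**Remark 4.5.** The conditions on $\eta$ and $\gamma$ are already present in ZXG, who place them in their lemmas.

- Some step-size condition is necessary. For $n=1$, $F(x)=|x|^2/2$ and $\eta=3$, the left side of (4.3) grows exponentially in $k$.
- For SVRG-LD, the proof of their Lemma C.2 requires $\eta\le\min\{1,\eta_0\}$.
- For SAGA-LD, the proof of their Lemma C.7 bounds $\Xi M^2$ by 1 and then requires $\eta\le b/(2(M^2+4))$. Whenever that bound on $\Xi M^2$ holds, this threshold is below $\eta_0$.
- Their Lemma C.4 requires $\gamma>4$. Our inequalities hold for all $\gamma>0$, and we use $\gamma\ge1$ only to state orders of magnitude.

### 4.2 Gradient Complexity

**Corollary 4.6.** Let $\gamma\ge1$ and $\epsilon\in(0,1]$, and take $m=\lceil n/B\rceil$ in SVRG-LD. With suitable $\eta$ and $k$, either algorithm reaches $\mathcal W_2(P(X_k),\pi)\le\epsilon$ using at most

$$n+\widetilde O(B/\epsilon^4)\cdot\exp(O(d+\gamma))$$

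component gradients.

**Remark 4.7.** For every $B$, this is within the complexity bound of Corollaries 4.4 and 4.7 of ZXG. Taking $B=1$ replaces their $n+n^{3/4}\epsilon^{-2}+n^{1/2}\epsilon^{-4}$ by $n+\epsilon^{-4}$.

## 5 CONCLUSIONS AND FUTURE WORK

The guarantees of ZXG follow from two properties of the gradient estimator: conditional unbiasedness and a bounded second moment. They therefore do not measure the benefit of variance reduction, which shows up in finer bounds such as that of Kinoshita and Suzuki (2022). Like the original bound, (4.1) is not uniform in $k$. It would be useful to have an equally short proof of a time-uniform bound with the sharper rate.

## A Proof of the Main Results

Assume $\eta\le\eta_0$ from now on, and write $h_k=\Lambda M^2k\eta^2$. The theorem follows from three lemmas, proved in Appendix C.

**Lemma A.1 (Second moments).** For all $k$, we have $\mathbb E|X_k|^2\le6R^2$ and

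$$\mathbb E|g_k|^2=\mathbb E|\nabla F(X_k)|^2+\mathbb E|\xi_k|^2\le44M^2R^2.$$

**Lemma A.2 (Discretization).** If $h_k\le1/81$, then $\mathcal W_2(P(X_k),\delta_0Q_{k\eta})\le19Rh_k^{1/4}$.

**Lemma A.3 (Ergodicity).** We have $\int|x|^2\,\mathrm d\pi\le4R^2$, and $\mathcal W_2(\delta_0Q_t,\pi)\le14Re^{12\Lambda}e^{-t/T_*}$ for all $t\ge0$.

*Proof of Theorem 4.3.* If $h_k\le1/81$, add the bounds of Lemmas A.2 and A.3. For every $k$, the second-moment bounds give

$$\mathcal W_2(P(X_k),\pi)\le\sqrt6R+2R\le5R.\tag{A.1}$$

This settles the case $h_k>1/81$, in which $19Rh_k^{1/4}>6R$. ∎

## B Proof of Corollaries

*Proof of Corollary 4.4.* Let $T_0=12R^2\sqrt\Lambda/b$, so that $\gamma D_5=\max\{T_*,T_0\}$.

If $k\eta\ge T_0$, then $D_1\ge\sqrt{32bk\eta}\ge19R\Lambda^{1/4}$. Since $D_3\ge M^2$, (4.1) implies (4.2).

If $k\eta<T_0$, then $D_4e^{-k\eta/(\gamma D_5)}\ge14R/e>5R$, so (A.1) implies (4.2).

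Adding nonnegative terms inside the bracket gives (4.3). The orders of $D_4$ and $D_5$ follow from $\Lambda=O(d+\gamma)$ and, for $\gamma\ge1$, $R^2\le(a+d)/b$. ∎

*Proof of Corollary 4.6.* Choose

$$T=T_*\log\Big(e+\frac{28Re^{12\Lambda}}\epsilon\Big),\qquad\eta=\min\Big\{\eta_0,\ T,\ \frac{\epsilon^4}{2(38R)^4\Lambda M^2T}\Big\},\qquad k=\lceil T/\eta\rceil.$$

Then $T\le k\eta\le2T$, so each term of (4.1) is at most $\epsilon/2$. Since $\eta_0\ge b/(6M^2)$, we have $k=\widetilde O(\epsilon^{-4})\exp(O(d+\gamma))$. SAGA-LD evaluates $n+Bk$ gradients, and SVRG-LD evaluates at most $n\lceil k/m\rceil+2Bk\le n+3Bk$. ∎

## C Proof of Technical Lemmas

The assumptions give $b|x|^2-a\le\langle\nabla F(0),x\rangle+M|x|^2$. Letting $|x|\to\infty$ shows that $b\le M$. Taking $x=-\nabla F(0)/(2M)$ shows that $|\nabla F(0)|^2\le4Ma$. Hence

$$\Lambda\ge1,\qquad\eta b\le\eta M\le\tfrac12,\qquad a+d/\gamma\le MR^2,\qquad|\nabla F(x)|^2\le2M^2|x|^2+8Ma.\tag{C.1}$$

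Set $v(x)=|x|^2/(4R^2)$ and $V=e^v$. We use three auxiliary lemmas, proved in Appendix D.

**Lemma C.1 (Change of drift).** Let $\boldsymbol B$ be a Brownian motion for some filtration, and let $\zeta$ be progressively measurable. If $Z(0)=y$ and

$$\mathrm dZ(t)=-\big(\nabla F(Z(t))+\zeta(t)\big)\mathrm dt+\sqrt{2/\gamma}\,\mathrm d\boldsymbol B(t),$$

then $\mathrm{KL}\big(P(Z(T))\,\|\,\delta_yQ_T\big)\le\frac\gamma4\,\mathbb E\int_0^T|\zeta(t)|^2\,\mathrm dt$.

**Lemma C.2 (Lyapunov bound).** We have $Q_tV\le2+e^{-bt/2}(V-2)$. Moreover, $Q_tV(0)\le2$ and $\pi(V)\le2$.

**Lemma C.3 (Comparison of distances).** Let $\mu,\nu$ be probability measures on $\mathbb R^d$.

1. $\mathcal W_2^2(\mu,\nu)\le8R^2\int v\,\mathrm d|\mu-\nu|$.
2. If $\nu(V)\le2$ and $\mathrm{KL}(\mu\|\nu)\le\theta^2$ for some $\theta\in(0,1]$, then $\mathcal W_2(\mu,\nu)\le4R\sqrt\theta$.
3. $|\mu-\nu|(\mathbb R^d)\le2-e^{-\mathrm{KL}(\mu\|\nu)}$.

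### C.1 Proof of Lemma A.1

Let $s_k=\max_{j\le k}\mathbb E|X_j|^2$. We first check that $\mathbb E|X_{u(k,i)}|^2\le s_k$. For SVRG-LD the index is deterministic. For SAGA-LD and $j\ge1$, the event $\{u(k,i)=j\}$ depends only on $I_j,\dots,I_{k-1}$, so it is independent of $X_j$. Since $X_0=0$, it follows that

$$\mathbb E|X_{u(k,i)}|^2=\sum_j\mathbb P(u(k,i)=j)\,\mathbb E|X_j|^2\le s_k.$$

Smoothness and (3.2) now give $\mathbb E|\xi_k|^2\le4\Xi M^2s_k$. By unbiasedness and (C.1),

$$\mathbb E|g_k|^2=\mathbb E|\nabla F(X_k)|^2+\mathbb E|\xi_k|^2\le2M^2(1+2\Xi)s_k+8Ma.\tag{C.2}$$

Thus $\eta\,\mathbb E|g_k|^2\le bs_k+4a$. Expanding the square in (3.1) and using dissipativity,

$$\begin{aligned}\mathbb E|X_{k+1}|^2&=\mathbb E|X_k|^2-2\eta\,\mathbb E\langle X_k,\nabla F(X_k)\rangle+\eta^2\mathbb E|g_k|^2+2\eta d/\gamma\\&\le(1-2\eta b)s_k+2\eta a+\eta(bs_k+4a)+2\eta d/\gamma\\&\le(1-\eta b)s_k+6\eta bR^2.\end{aligned}$$

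Since $s_0=0$, induction gives $s_k\le6R^2$. The right side of (C.2) is then at most $36M^2R^2+8M^2R^2$. ∎

### C.2 Proof of Lemma A.2

The case $k=0$ is trivial, so let $k\ge1$. Define the discounted sum of gradient errors by

$$U_0=0,\qquad U_{j+1}=(1-\eta M)U_j+\eta\xi_j.$$

The vector $U_j$ is $\mathcal G_j$-measurable, so $\mathbb E\langle U_j,\xi_j\rangle=0$. Lemma A.1 gives $\mathbb E|U_{j+1}|^2\le(1-\eta M)\mathbb E|U_j|^2+44\eta^2M^2R^2$, and by induction

$$\mathbb E|U_j|^2\le44\eta MR^2.\tag{C.3}$$

Adding $U_j$ to the iterate cancels the gradient error in (3.1):

$$X_{j+1}+U_{j+1}=X_j+U_j-\eta\big(\nabla F(X_j)+MU_j\big)+\sqrt{2\eta/\gamma}\,\epsilon_j.$$

Realize $\sqrt\eta\,\epsilon_j$ as $\boldsymbol B((j+1)\eta)-\boldsymbol B(j\eta)$, with $\boldsymbol B$ independent of the minibatches. Use the filtration generated by all the minibatches and the past of $\boldsymbol B$. For $t=j\eta+s$ with $0\le s<\eta$, set

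$$Z(t)=X_j+U_j-s\big(\nabla F(X_j)+MU_j\big)+\sqrt{2/\gamma}\,\big(\boldsymbol B(t)-\boldsymbol B(j\eta)\big).$$

This process is continuous and adapted. It has the form required in Lemma C.1, with $y=0$ and

$$\zeta(t)=MU_j+\nabla F(X_j)-\nabla F(Z(t)).$$

The vector $(1-sM)U_j-s\nabla F(X_j)$ is a convex combination of $U_j$ and $-\nabla F(X_j)/M$, and it is independent of the Brownian increment. Therefore

$$\mathbb E|Z(t)-X_j|^2\le\mathbb E|U_j|^2+\frac\eta M\mathbb E|\nabla F(X_j)|^2+\frac{2\eta d}\gamma\le90\eta MR^2,$$

and so

$$\mathbb E|\zeta(t)|^2\le2M^2\big(\mathbb E|U_j|^2+\mathbb E|Z(t)-X_j|^2\big)\le268\eta M^3R^2.$$

Since $Z(k\eta)=X_k+U_k$, Lemma C.1 yields

$$\mathrm{KL}\big(P(X_k+U_k)\,\|\,\delta_0Q_{k\eta}\big)\le67\gamma M^3R^2k\eta^2\le81h_k.$$

By Lemma C.2 we may apply Lemma C.3(2) with $\theta=9\sqrt{h_k}\le1$. It gives

$$\mathcal W_2(P(X_k+U_k),\delta_0Q_{k\eta})\le12Rh_k^{1/4}.$$

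Finally, (C.3) and $\Lambda k\ge1$ give $\mathcal W_2(P(X_k),P(X_k+U_k))\le7R\sqrt{\eta M}\le7Rh_k^{1/4}$. Add the two bounds. ∎

### C.3 Proof of Lemma A.3

The moment bound follows from $v\le V-1$ and $\pi(V)\le2$. For the convergence bound, put

$$Q=Q_{1/M},\qquad r=1-e^{-b/(2M)}\ge\frac b{3M},\qquad\beta=\frac{e^{-23\Lambda}}6,\qquad\|\mu-\nu\|_\beta=\int(1+\beta V)\,\mathrm d|\mu-\nu|.$$

*Overlap.* Fix $x,y$ and let $X(t)$ solve (1.1) from $x$. The process $Z(t)=X(t)+(1-Mt)(y-x)$ starts at $y$ and equals $X(t)$ at time $1/M$. On $[0,1/M]$ it has the form required in Lemma C.1, with

$$\zeta(t)=M(y-x)+\nabla F(X(t))-\nabla F(Z(t)),\qquad|\zeta(t)|\le2M|x-y|.$$

Hence $\mathrm{KL}(\delta_xQ\|\delta_yQ)\le\gamma M|x-y|^2$.

Write $S=V(x)+V(y)$. If $S\le8$, then $V(x)V(y)\le16$, so

$$|x-y|^2\le8R^2\big(v(x)+v(y)\big)\le8R^2\log16\le23R^2.$$

In that case the divergence is at most $23\Lambda$, and Lemma C.3(3) gives $|\delta_xQ-\delta_yQ|(\mathbb R^d)\le2-6\beta$.

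*Contraction.* Lemma C.2 states that $QV\le(1-r)V+2r$. Thus, for all $x,y$,

$$\|\delta_xQ-\delta_yQ\|_\beta\le2-6\beta\mathbf 1_{\{S\le8\}}+\beta\big((1-r)S+4r\big)\le(1-\beta r)(2+\beta S).\tag{C.4}$$

Indeed, the last expression minus the middle one equals

$$6\beta\mathbf 1_{\{S\le8\}}+\beta r\big((1-\beta)S-6\big).$$

This is nonnegative when $S\le8$ because $r\le1$, and when $S>8$ because $\beta\le1/6$.

Now let $\mu,\nu$ be probability measures that integrate $V$. Write $\mu-\nu=c(\rho_+-\rho_-)$, where $c\ge0$ and $\rho_\pm$ are mutually singular probability measures. Then $c\iint(2+\beta S)\,\rho_+(\mathrm dx)\rho_-(\mathrm dy)=\|\mu-\nu\|_\beta$. Integrating (C.4) against $c\,\rho_+\otimes\rho_-$ therefore gives

$$\|\mu Q-\nu Q\|_\beta\le(1-\beta r)\|\mu-\nu\|_\beta.$$

*Conclusion.* Apply the contraction $j=\lfloor Mt\rfloor$ times, starting from $\mu=\delta_0Q_{t-j/M}$ and the invariant measure $\nu=\pi$. By Lemma C.2 their initial distance is at most $2+4\beta$, so

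$$\|\delta_0Q_t-\pi\|_\beta\le(2+4\beta)e^{-\beta r(Mt-1)}\le4e^{-\beta bt/3}=4e^{-2t/T_*}.$$

Since $v\le(1+\beta V)/\beta$, Lemma C.3(1) gives $\mathcal W_2^2(\delta_0Q_t,\pi)\le192R^2e^{23\Lambda}e^{-2t/T_*}$. Take square roots. ∎

## D Proof of Auxiliary Lemmas in Appendix C

### D.1 Proof of Lemma C.1

Suppose first that $\int_0^T|\zeta|^2\mathrm dt$ is bounded by a constant, so that Novikov's condition holds. Define

$$\frac{\mathrm d\widetilde{\mathbb P}}{\mathrm d\mathbb P}=\exp\Big(\sqrt{\gamma/2}\int_0^T\langle\zeta,\mathrm d\boldsymbol B\rangle-\frac\gamma4\int_0^T|\zeta|^2\,\mathrm dt\Big).$$

By Girsanov's theorem, $\boldsymbol B(t)-\sqrt{\gamma/2}\int_0^t\zeta\,\mathrm ds$ is a Brownian motion under $\widetilde{\mathbb P}$. Under this measure $Z$ solves (1.1), so $Z(T)$ has law $\delta_yQ_T$. By data processing, the divergence in the lemma is at most $\mathrm{KL}(\mathbb P\|\widetilde{\mathbb P})=\frac\gamma4\mathbb E\int_0^T|\zeta|^2\mathrm dt$.

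In general, we may assume that this expectation is finite. Let $Z^N$ solve the same equation with $\zeta$ set to zero once $\int_0^t|\zeta|^2\mathrm ds$ reaches $N$. Almost surely, $Z^N(T)=Z(T)$ for all large $N$. The bound passes to the limit by weak lower semicontinuity of the KL divergence. ∎

### D.2 Proof of Lemma C.2

Let $\mathcal L=-\langle\nabla F,\nabla\rangle+\gamma^{-1}\Delta$ be the generator of (1.1). Using dissipativity and $\gamma bR^2=d+a\gamma\ge1$,

$$\mathcal LV=\frac V{2R^2}\Big(-\langle\nabla F(x),x\rangle+\frac d\gamma+\frac{|x|^2}{2\gamma R^2}\Big)\le\frac V{2R^2}\Big(bR^2-\frac b2|x|^2\Big)=bV\Big(\frac12-v\Big).$$

Since $e^v(1-v)\le1$, we obtain $\mathcal LV\le-\frac b2(V-2)$. By Itô's formula, $e^{bt/2}(V(X(t))-2)$ is a local supermartingale. It is bounded below on bounded time intervals, so Fatou's lemma gives the first claim. The second follows from $V(0)=1$.

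For the third, invariance of $\pi$ gives

$$\pi(\min\{V,N\})\le\pi\big(\min\{2+e^{-bt/2}V,\,N\}\big).$$

Let $t\to\infty$ and then $N\to\infty$. ∎

### D.3 Proof of Lemma C.3

(1) Leave the common part of $\mu$ and $\nu$ in place, and couple the two remainders arbitrarily. Since $|x-y|^2\le2|x|^2+2|y|^2$, the cost is at most $2\int|x|^2\,\mathrm d|\mu-\nu|$.

(2) Let $\phi=\mathrm d\mu/\mathrm d\nu$. For real $s$, Young's inequality $s\phi\le\phi\log\phi-\phi+e^s$ can be written as

$$s(\phi-1)\le(\phi\log\phi-\phi+1)+(e^s-1-s).$$

Take $s=\theta v\operatorname{sign}(\phi-1)$. Because $\theta\le1$, the exponential series gives $e^s-1-s\le\theta^2(V-1)$. Integrating against $\nu$,

$$\theta\int v\,\mathrm d|\mu-\nu|\le\mathrm{KL}(\mu\|\nu)+\theta^2(\nu(V)-1)\le2\theta^2.$$

Part (1) now gives $\mathcal W_2^2(\mu,\nu)\le16R^2\theta$.

(3) Let $\phi,\psi$ be densities of $\mu,\nu$ with respect to a common measure. By the inequalities of Jensen and Cauchy–Schwarz,

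$$e^{-\mathrm{KL}(\mu\|\nu)}\le\Big(\int\sqrt{\phi\psi}\Big)^2\le\int\max\{\phi,\psi\}\int\min\{\phi,\psi\}\le2\int\min\{\phi,\psi\}=2-|\mu-\nu|(\mathbb R^d).\qquad∎$$
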